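\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\Post}{\mathsf{Post}}

\title{Finding Pure Satisficing Equilibria by a Single Cycle Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with a \emph{satisficing} goal cares only about how its discounted
reward compares with finitely many thresholds. Rajasekaran, Bansal and Vardi
showed that, in concurrent games with an integer discount factor and unary
rewards, the existence of a pure Nash equilibrium with prescribed satisficing
payoffs can be decided in PSPACE. Their proof combines comparator automata, a
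B\"uchi product, and a safety or reachability game for each agent that might
deviate. We give a short proof that needs none of these. We follow all
unilateral deviations at once, one time step at a time, and a compactness
argument turns the problem into a search for one cycle. The same argument covers
every comparison relation and any number of thresholds, and the only result
quoted is Savitch's theorem. It also allows thresholds to be binary fractions.
Finally, we show that rewards may be binary as well when payoffs are monotone.
\end{abstract}

\section{Introduction}

Quantitative models of multi-agent systems commonly evaluate an execution by the
discounted sum of the rewards that each agent collects. Agents need not be
maximizers of this sum. Following the idea of \emph{satisficing}
\citep{Simon56}, \citet{RBV23} let an agent's payoff depend only on how the sum
compares with one threshold, or with several. Their main result (Theorems~4 and~6
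of that paper) is that one can decide in PSPACE whether there is a pure Nash
equilibrium with given payoffs. The discount factor is an integer, and their
analysis takes the rewards to be written in unary.

Their proof follows the method of \citet{RV21} and has three layers. Goals are
translated into the safety and co-safety comparator automata of \citet{BCV21}.
The comparators are combined into a B\"uchi automaton for the equilibrium play,
with separate rules for four classes of agents. That automaton is then pruned,
using the winning regions of a safety or reachability game solved for each
potential deviator. The construction is afterwards adapted to several
thresholds. We know of no other proof. The recent categorizer automata of
\citet{BGRRV26} treat several thresholds together and could replace the
comparators, but the deviation games would remain to be solved.

We avoid those games by never asking from which positions a deviator \emph{can}
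be punished. Instead, at each time step we list the positions that the deviator
could have reached, and guess a response to each. The lists are short because
rescaled partial sums are integers. The obstacle is that infinitely many
deviations are in progress together, and the payoff of each is settled only in
the limit. We overcome it by giving every position a provisional payoff. By
compactness, from some time on \emph{every} provisional payoff in the list is one
that the deviator can actually obtain. So it is enough to inspect a single list
that recurs.

Several ingredients are borrowed. Our positions consist of the \emph{gap values}
of \citet{BH14}, which also underlie comparators. \citet{BGRRV26} track the same
tuple of gaps and exploit the dependence among its entries; the update rule in
Theorem~\ref{thm:views} and the one-play case of Theorem~\ref{thm:score} are in
substance in their paper. Following a tree level by level is the subset
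construction for alternating automata \citep{MH84}, and such automata have
yielded PSPACE bounds for equilibria under automaton-defined preferences
\citep{BFGR26,BGMR26}. In general that construction needs extra bookkeeping to
check each infinite branch, which compactness makes unnecessary here. The final
cycle search is standard \citep{VW94}.

The contribution of this paper is the resulting proof, which is simpler in three
respects. First, it uses no theory of $\omega$-automata and no determinacy or
algorithm for two-player games. Second, it has no cases for the six comparison
relations, for winning and losing agents, or for one threshold and many. Finally,
a single construction handles both the equilibrium play and the deviations from
it. The proof is complete at the end of Section~\ref{sec:char}, and it allows
arbitrary step-function payoffs with thresholds given as binary fractions.
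Section~\ref{sec:multi} is a supplement that removes the assumption of unary
rewards when payoffs are monotone.

\section{Preliminaries}

\paragraph{Concurrent games.}
A concurrent game has ({\bf 1})~a finite set $V$ of states with an initial state
$v_0$, ({\bf 2})~a finite set $\Omega$ of agents, ({\bf 3})~a finite nonempty
action set $A_i$ for each agent, and ({\bf 4})~a transition function
$\tau:V\times D\to V$, where $D=\prod_{i\in\Omega}A_i$ is the set of
\emph{decisions}. The decisions determine the states visited, so we take a
\emph{history} to be a word $h\in D^*$ and a \emph{play} to be a word
$\rho\in D^\omega$. We write $v(h)$ for the state that $h$ reaches from $v_0$,
$\rho_{<n}$ for the prefix of $\rho$ of length $n$, and $\varepsilon$ for the
empty history. We give $D^\omega$ the product topology, in which it is compact.

\paragraph{Strategies and deviations.}
All strategies are pure. A \emph{strategy profile} is a function $\pi:D^*\to D$,
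whose $i$-th component is the strategy of Agent~$i$. Following $\pi$ produces a
play $\rho_\pi$, its \emph{primary trace}. Let $N_i(d)$ be the set of decisions
that differ from $d$ at most in the action of Agent~$i$. The plays that
Agent~$i$ can produce by changing only its own strategy are exactly those in
\[
P_i(\pi)=\{\,d_0d_1\ldots \;:\; d_n\in N_i(\pi(d_0\ldots d_{n-1}))
\text{ for all } n\ge 0\,\}.
\]
This set contains $\rho_\pi$. It is closed, since non-membership is witnessed by
a finite prefix.

\section{Satisficing Games}

Add to a concurrent game an integer discount factor $\gamma\ge2$ and reward
functions $w_i:V\times D\to\Z$. The \emph{cumulative reward} of Agent~$i$ on a
history or play $d_0d_1\ldots$ is
\[
R_i(d_0d_1\ldots)=\sum_{n}\gamma^{-n}\,w_i\big(v(d_0\ldots d_{n-1}),d_n\big).
\]
A \emph{step goal} for Agent~$i$ consists of rational thresholds
$t_1<\dots<t_m$ and a function $u_i:\mathbb{R}\to\Z$ that is constant on each
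open interval $(t_\ell,t_{\ell+1})$, $0\le\ell\le m$, where $t_0=-\infty$ and
$t_{m+1}=+\infty$. The thresholds and their number depend on $i$, which we leave
out of the notation. The agent's \emph{payoff} on a play is
$p_i(\rho)=u_i(R_i(\rho))$.

Both kinds of goal in \citet{RBV23} are step goals, in which $u_i(r)$ counts the
thresholds $t$ with $r\bowtie t$. A \emph{satisficing} goal has one threshold
and ${\bowtie}\in\{<,\le,>,\ge,=,\ne\}$. A \emph{multi-satisficing} goal has any
number of thresholds and ${\bowtie}\in\{<,\le,>,\ge\}$.

Given $W\in\Z^\Omega$, a profile $\pi$ is a \emph{$W$-Nash equilibrium} ($W$-NE)
if, for every agent $i$,
\[
p_i(\rho_\pi)=W_i
\qquad\text{and}\qquad
p_i(\rho)\le W_i\ \text{ for all }\rho\in P_i(\pi).
\]
For satisficing goals, $W$ is the indicator vector of the set of winning agents.

In the input, $\tau$ and the $w_i$ are tables, and $u_i$ is given by its
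thresholds and its $2m+1$ values. Rewards are unary, except in
Section~\ref{sec:multi}. All other numbers are binary, and thresholds are
fractions. This covers thresholds given by eventually periodic base-$\gamma$
expansions, as in \citet{RBV23}, because summing a geometric series converts such
an expansion into a fraction in polynomial time.

\section{Characterization of Nash Equilibria}\label{sec:char}

We first summarize a history, for one agent, by a finite \emph{view}. We then
attach a provisional payoff to each view, and finally describe equilibria by sets
of views. Let $\mu$ be the largest absolute value of a reward, or $1$ if all
rewards vanish. In the first two subsections the agent $i$ is fixed.

\subsection{The View of a History}

Let $h$ be a history of length $n$. Its \emph{gap} to the threshold $t_j$ is
$\gamma^n(t_j-R_i(h))$. Since $\gamma^nR_i(h)$ is an integer, the gap is a
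multiple of $1/q_j$, where $q_j$ is the denominator of $t_j$. Let $\clip$ fix the
numbers in $[-2\mu,2\mu]$, send larger ones to $+\infty$, and send smaller ones
to $-\infty$. Define
\[
\view_i(h)=(v(h),x_1,\dots,x_m),\qquad
x_j=\clip\big(\gamma^n(t_j-R_i(h))\big).
\]
More generally, an \emph{$i$-view} is any tuple $s=(v,x_1,\dots,x_m)$ in which
$v\in V$ and each $x_j$ is either $\pm\infty$ or a multiple of $1/q_j$ in
$[-2\mu,2\mu]$. It can be written with polynomially many bits. For $d\in D$, let
$s\cdot d$ be the $i$-view obtained by replacing $v$ with $\tau(v,d)$ and each
finite $x_j$ with $\clip(\gamma(x_j-w_i(v,d)))$.

\begin{theorem}[Views]\label{thm:views}
For all $h$ and $d$ we have $\view_i(hd)=\view_i(h)\cdot d$. For each $n$, the
histories of length $n$ have at most $B_i=|V|\,(1+m(4\mu+2))$ distinct $i$-views.
\end{theorem}

\begin{proof}
A step with reward $w$ changes a gap $g$ into $\gamma(g-w)$. If $g>2\mu$, then
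$\gamma(g-w)>\gamma\mu\ge2\mu$, and symmetrically if $g<-2\mu$. So infinite
entries never change, and the first claim follows.

For fixed $n$, the entries $x_j=\clip(\gamma^nt_j-z)$ depend only on the integer
$z=\gamma^nR_i(h)$. As $z$ increases through $\Z$, each entry changes at most
$4\mu+2$ times. Hence $(x_1,\dots,x_m)$ takes at most $1+m(4\mu+2)$ values.
\end{proof}

\subsection{The Score of a View}

The \emph{window} of a history $h$ of length $n$ is the closed interval with
center $R_i(h)$ and radius $2\mu\gamma^{-n}$. It contains $R_i(\rho)$ for every
play $\rho$ extending $h$, because
$\sum_{k\ge n}\mu\gamma^{-k}\le2\mu\gamma^{-n}$. In particular, $R_i$ is
continuous on $D^\omega$. The entry $x_j$ of $\view_i(h)$ is $-\infty$, finite or
$+\infty$ according as $t_j$ lies below, in or above the window.

Let $s$ be an $i$-view with exactly $\ell$ entries equal to $-\infty$. Define
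$\score_i(s)$ to be $u_i(t_{\ell+1})$ if some $x_j$ is finite, and the value of
$u_i$ on $(t_\ell,t_{\ell+1})$ otherwise. Thus the score of $\view_i(h)$ is the
value of $u_i$ at the least threshold in the window of $h$. If the window has no
threshold, it is the value of $u_i$ throughout the window.

\begin{theorem}[Late Scores Are Payoffs]\label{thm:score}
Let $P$ be a nonempty closed set of plays. There is an $n_0$ such that
\[
\score_i(\view_i(\rho_{<n}))\in p_i(P)
\qquad\text{for all } n\ge n_0 \text{ and all } \rho\in P.
\]
\end{theorem}

\begin{proof}
The set $K=R_i(P)$ is compact, so each of the finitely many thresholds outside
$K$ has positive distance from $K$. Choose $n_0$ so that $4\mu\gamma^{-n_0}$ is
less than all these distances. Let $n\ge n_0$ and $\rho\in P$. The window of
$\rho_{<n}$ contains the point $R_i(\rho)$ of $K$, so any threshold in it belongs
to $K$. If there is such a threshold, the score therefore lies in
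$u_i(K)=p_i(P)$. If there is none, the score is $p_i(\rho)$.
\end{proof}

The score may be the payoff of a play of $P$ other than $\rho$. This freedom is
what lets one $n_0$ serve all of $P$. It costs nothing, since an equilibrium
bounds the payoffs of all of an agent's deviations by the same number.

\subsection{Equilibria as Cycles}

For an $i$-view $s$ and a decision $d$, let
$\Post_i(s,d)=\{s\cdot d':d'\in N_i(d)\}$. These are the views that Agent~$i$ can
reach from $s$ when $d$ is prescribed.

A \emph{snapshot} is a tuple $(c_i,S_i)_{i\in\Omega}$, where $c_i$ is an $i$-view
and $S_i$ is a set of at most $B_i$ $i$-views. Informally, $c_i$ follows the
primary trace, and $S_i$ lists where Agent~$i$ could be at the same moment had it
played differently. The \emph{initial} snapshot has $c_i=\view_i(\varepsilon)$
and $S_i=\{c_i\}$. There is an edge from $(c_i,S_i)_i$ to $(c'_i,S'_i)_i$ when
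both of the following hold.
\begin{itemize}
\item[({\bf E1})] There is a decision $d$ such that $c'_i=c_i\cdot d$ and
$\Post_i(c_i,d)\subseteq S'_i$ for all $i$.
\item[({\bf E2})] For all $i$ and all $s\in S_i$ there is a decision $e$ such
that $\Post_i(s,e)\subseteq S'_i$.
\end{itemize}
A snapshot is \emph{good} if, for all $i$, we have $\score_i(c_i)=W_i$ and
$\score_i(s)\le W_i$ for every $s\in S_i$.

\begin{theorem}[Characterization]\label{thm:char}
In a game with step goals and an integer discount factor, a $W$-NE exists iff
some good snapshot is reachable from the initial snapshot and lies on a cycle.
\end{theorem}

\begin{proof}
($\rightarrow$) Let $\pi$ be a $W$-NE with primary trace $\rho$. Put
\[
c_i^n=\view_i(\rho_{<n}),\qquad
S_i^n=\{\view_i(\rho'_{<n}):\rho'\in P_i(\pi)\}.
\]
By Theorem~\ref{thm:views} this is a snapshot for each $n$, and for $n=0$ it is
the initial one. If $h$ is a prefix of a play in $P_i(\pi)$, then so is $hd'$ for
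every $d'\in N_i(\pi(h))$. Hence consecutive snapshots are joined by an edge: take
$d=\pi(\rho_{<n})$ in (E1), and $e=\pi(\rho'_{<n})$ for $s=\view_i(\rho'_{<n})$
in (E2). By Theorem~\ref{thm:score}, applied for each $i$ to $\{\rho\}$ and to
$P_i(\pi)$, all sufficiently late snapshots on this path are good. There are
finitely many snapshots, so a good one repeats.

($\leftarrow$) Take an infinite path $(c_i^n,S_i^n)_i$, $n\ge0$, that starts at
the initial snapshot and is good for infinitely many $n$. Let $d_n$ witness (E1)
for the edge from time $n$ to time $n+1$, and let $\rho=d_0d_1\ldots$. By
Theorem~\ref{thm:views}, $c_i^n=\view_i(\rho_{<n})$.

Set $\pi(\rho_{<n})=d_n$, so that $\rho_\pi=\rho$. For any other history $h$, of
length $n$, look at the first position where $h$ and $\rho$ differ. Suppose that
the two decisions there differ in the action of a single agent $i$, and that
$s=\view_i(h)$ belongs to $S_i^n$. Then let $\pi(h)$ be a decision $e$ with
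$\Post_i(s,e)\subseteq S_i^{n+1}$, which exists by (E2). Otherwise choose
$\pi(h)$ arbitrarily.

Let $i\in\Omega$ and $\rho'\in P_i(\pi)$. We show by induction that
$\view_i(\rho'_{<n})\in S_i^n$ for all $n$. This holds for $n=0$. Suppose that it
holds for $n$, and let $h=\rho'_{<n}$. The next view lies in
$\Post_i(\view_i(h),\pi(h))$. If $h=\rho_{<n}$, this set is contained in
$S_i^{n+1}$ by (E1). If not, then $h$ first left $\rho$ through the action of
Agent~$i$ alone, and the containment holds by the choice of $\pi(h)$.

Now choose a time $n$ at which the snapshot is good, late enough for
Theorem~\ref{thm:score} to apply to $\{\rho\}$ and to $\{\rho'\}$. Then
$p_i(\rho)=\score_i(c_i^n)=W_i$ and
$p_i(\rho')=\score_i(\view_i(\rho'_{<n}))\le W_i$. So $\pi$ is a $W$-NE.
\end{proof}

It remains to count space. With unary rewards each $B_i$ is polynomial, so a
snapshot has polynomially many bits. Goodness, (E1) and (E2) can be tested in
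polynomial space by looping over agents, listed views and decisions. A
nondeterministic algorithm walks from the initial snapshot to a good one, stores
it, and walks at least one further step, accepting if it returns to the stored
snapshot. It holds three snapshots at a time. Since nondeterministic and
deterministic polynomial space coincide \citep{Savitch70}, we have proved the
main theorem.

\begin{theorem}\label{thm:main}
For games with step goals, an integer discount factor and unary rewards, the
existence of a $W$-NE can be decided in PSPACE. In particular, this holds for
satisficing goals and for multi-satisficing goals.
\end{theorem}

The possible vectors $W$ can be enumerated in polynomial space. The same bound
therefore applies to deciding whether any pure equilibrium exists, and to finding
a largest winning set that some pure equilibrium achieves.

\section{Multi-Satisficing Goals with Binary Rewards}\label{sec:multi}

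Unary rewards were used only to make $B_i$ polynomial; a single view is short
even when rewards are binary. Suppose now that every $u_i$ is monotone, as it is
for multi-satisficing goals. Then it suffices to remember the deviator's best
view at each state, in the manner of antichain algorithms \citep{DDHR06}.

We may assume that $u_i$ is nondecreasing: otherwise negate the agent's rewards
and thresholds, and replace $u_i(r)$ by $u_i(-r)$. For $i$-views, write
$s\preceq s'$ if they have the same state and $x_j\ge x'_j$ for all $j$. Then
\begin{equation}\label{eq:mono}
s\preceq s'\quad\Longrightarrow\quad
s\cdot d\preceq s'\cdot d\ \text{ for all } d,
\quad\text{and}\quad\score_i(s)\le\score_i(s').
\end{equation}
The first part holds because the update of each entry is monotone. For the
second, let $\ell\le\ell'$ count the entries $-\infty$ in $s$ and $s'$. If
$\ell<\ell'$, then $\score_i(s)\le u_i(t_{\ell+1})\le\score_i(s')$. If
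$\ell=\ell'$, then every finite entry of $s$ is finite in $s'$, and the
inequality follows from the definition of the score.

Let ${\downarrow}X$ be the set of $i$-views $s$ with $s\preceq s'$ for some
$s'\in X$. In the definition of a snapshot, replace the condition $|S_i|\le B_i$
by the condition that $S_i={\downarrow}X_i$ for a set $X_i$ of at most $|V|$
views. Start from $S_i={\downarrow}\{c_i\}$.

Theorem~\ref{thm:char} remains true. Direction ($\leftarrow$) is unchanged, as it
does not use the size of the sets. In direction ($\rightarrow$), replace $S_i^n$
by ${\downarrow}S_i^n$. Histories with the same length and last state have
$\preceq$-comparable views, so this set is generated by at most one view per
state. Condition (E1) survives the enlargement. By \eqref{eq:mono}, so does
goodness, and a decision that witnesses (E2) for $s'$ also does so for every
$s\preceq s'$.

We store each $S_i$ as $X_i$, and test edges and goodness by enumerating views in
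polynomial space. The same cycle search then gives the following.

\begin{theorem}
For games with monotone step goals and an integer discount factor, the existence
of a $W$-NE can be decided in PSPACE with all numbers written in binary. In
particular, this holds for multi-satisficing goals.
\end{theorem}

\section{Conclusion}

The PSPACE bound of \citet{RBV23} follows from two elementary facts. First, with
an integer discount factor and unary rewards, an agent has only polynomially many
possible views at any one time. Second, on a closed set of plays, all
sufficiently late scores are true payoffs. Together they reduce the existence of
an equilibrium to the existence of a cycle.

Our aim has been a simple proof rather than a fast algorithm. The snapshot graph
can be exponential even for a fixed number of agents, so solving the deviation
games remains the better choice in that case. We have not addressed binary rewards
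for the relations $=$ and $\ne$, or the matching lower bound conjectured by
\citet{RBV23}.

\end{document}
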